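# When Does Imbalance Increase the Type S Error Rate? An Exact Finite-Sample Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment decision based on observational data is wrong when the model misjudges the sign of the individual treatment effect. This is a Type S error. Sundin et al. (2019) showed, for a scalar covariate, that imbalance between the treatment groups raises an exponentially small lower bound on the Type S error rate. We determine when imbalance raises the error rate itself. Give the two outcome functions independent copies of a Gaussian process prior with nonnegative partial correlations. We prove that the Bayes Type S error rate is then monotone in the amount of imbalance, at every sample size, for every covariate distribution and for every target unit. For continuous kernels on connected spaces the condition is also necessary, if the conclusion is to hold in the presence of balanced pilot data. For Matérn kernels on the line, the property holds exactly when $\nu\le 1/2$. Under the original assumptions of Sundin et al., we also replace their lower bound by a sharp one that is valid in all dimensions.

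## 1. Introduction

Decision support in medicine and other fields often rests on records of past decisions. From covariates $x$, actions $a\in\{0,1\}$ and outcomes $y$, a model learns the individual treatment effect (ITE) $\tau(x)=\mathbb E[Y[1]-Y[0]\mid X=x]$. It then recommends an action according to the estimated sign of $\tau$. The probability that this sign is wrong is the Type S error rate (Gelman & Tuerlinckx, 2000).

Such records are usually imbalanced: some kinds of units mostly received one action. The main theorem of Sundin et al. (2019) connects imbalance to wrong decisions. Suppose that on an interval $B$ the covariate density of group $a$ exceeds that of the other group, and that the gap reaches $h$ at the center. Their theorem states that, with $N$ observations,

$$
p(\text{Type S error})>2K^2D^2\,C^{\,N\left(P_B^a-(1-p(a))\frac{h^2}{2L}\right)}. \tag{1}
$$

Here $K,D,C$ describe the prior and the likelihood, $L$ is a Lipschitz constant of the densities, and $P_B^a$ is the probability of $B$ within group $a$. Their second theorem gives a condition under which a population-level lower bound also increases.

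Two questions remain. First, a lower bound can increase while the quantity it bounds decreases, so (1) does not compare two error rates. Second, the proof of (1) uses only the total number of observations in $B$. It does not register a change in how the same units are divided between the actions. We address both questions by fixing the population, varying only the assignment, and comparing the actual error rates.

**Technical contributions**

1. We strengthen (1), under its own assumptions, to a sharp bound in any dimension (Theorem 1).
2. Our main result shows that, for *attractive* Gaussian process priors, imbalance increases the actual Bayes Type S error rate at every sample size (Theorem 2). It needs no densities, smoothness or overlap. It also covers regret and squared ITE error.
3. We prove a converse: for any other continuous kernel on a connected space, imbalance can strictly decrease the error rate (Theorem 3).
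4. As a complement, we show that this gain disappears in large samples (Theorem 4).

## 2. Related Work

Most theory on imbalance consists of bounds. Shalit et al. (2017) bound the ITE error from above using an integral probability metric (IPM), and Zhang et al. (2020) argue that counterfactual variance is a better guide than distributional distance. Minimax rates under poor overlap or covariate shift are studied by Kpotufe & Martinet (2018) and Kim (2026), among others. Statements up to constant factors cannot order the errors of two nearby assignment mechanisms. We know of no earlier result that orders the Type S error rates exactly when information is shared across covariate values. Kasy (2016) and Kallus (2018) study a different problem, in which all assignments are chosen jointly after the covariates are seen.

Closest to our methods is the work on Gaussian vectors whose precision matrix has nonpositive off-diagonal entries (Karlin & Rinott, 1983). In these models, variance reduction has diminishing returns (Ma et al., 2012; Mahalanabis & Štefankovič, 2012; Kelner et al., 2019). The obstruction to diminishing returns is a suppressor variable (Das & Kempe, 2008), and our converse works by constructing one. The preprint *Signed precision graphs and diminishing returns of Gaussian measurements* (2026) also relates precision signs to diminishing returns. These results concern the variances of a single process. The Type S error rate is a function of two dependent variances, and it is neither convex nor concave in them.

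We use three existing tools. The first is the walk expansion of a covariance (Malioutov et al., 2006); our Lemma 2 is a finite version of a familiar fact about Markov local times (Marcus & Rosen, 2006). The second is the theory of log-concave polynomials (Anari et al., 2018; Brändén & Huh, 2020). Abdolazimi & Oveis Gharan (2023) applied it to coverage functions, and our Lemma 3(b) uses a two-group variant of their observation. The third, needed only for Theorem 4, is the analysis of Gaussian process learning curves (Opper & Vivarelli, 1999; Sollich & Halees, 2002; Le Gratiet & Garnier, 2012).

## 3. Problem Formulation

### 3.1 Setup

There are $N$ independent units. Each has covariates $X\sim P$ in a measurable space $\mathcal X$ and receives action $A=1$ with probability $e(X)$. Write $P_a(\cdot)=\Pr(X\in\cdot\,,A=a)$ and $b=2e-1$, so that $P_1-P_0=b\,dP$. When it exists, $p^a$ is the density of $X$ given $A=a$, and $p(a)=\Pr(A=a)$.

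We vary the amount of imbalance through the propensity scores

$$
e_t(x)=\frac{1+t\,b(x)}2,\qquad 0\le t\le1 .
$$

Thus $t=0$ is assignment by a fair coin, and $t=1$ is the given, arbitrary mechanism. If $p(1)=1/2$, then the population and the expected group sizes do not depend on $t$, and every IPM between the two groups is proportional to $t$.

### 3.2 Assumptions for Causal Inference

As in Sundin et al. (2019), we assume consistency and no unmeasured confounding. The outcome functions $\mu_a(x)=\mathbb E[Y[a]\mid X=x]$ are drawn from the prior, independently of the covariates and actions, and $\tau=\mu_1-\mu_0$.

## 4. Methods

**Preliminaries.** For a target unit $z\in\mathcal X$, let $\gamma_N(z;t)$ be the smallest probability of a wrong sign for $\tau(z)$ that any rule achieves under $e_t$. The probability is over the prior and the data. The global error rate is the integral of $\gamma_N(z;t)$ against a test distribution. All proofs are in the appendix.

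### 4.1 A Sharp Local Lower Bound

We begin with the model behind (1).

**Assumption 1. (Local model).** On a set $B\ni z$ the expected outcomes are constants $\mu_0,\mu_1$, about which units outside $B$ carry no information. The two constants have independent priors with densities at least $D$ on $[-K,K]$. The likelihood satisfies $p(y\mid\mu_a)\ge C$ for $y,\mu_a\in[-K,K]$.

**Theorem 1.** Let $\rho=2KC\le1$ and $m_a=P_a(B)$. Under Assumption 1,

$$
\gamma_N(z;1)\ \ge\ K^2D^2\sum_{a=0}^1\bigl(1-(1-\rho)m_a\bigr)^N\ \ge\ K^2D^2\bigl(\rho^{Nm_0}+\rho^{Nm_1}\bigr). \tag{2}
$$

For $D=1/(2K)$, the middle expression equals the infimum of the error rate over all likelihoods allowed by Assumption 1.

*Comment.* Take the setting of (1), now in $\mathbb R^d$. That is, the densities are $L$-Lipschitz, $B$ is a ball of radius at least $h/(2L)$ on which $p^a\ge p^{1-a}$, and the gap at the center is at least $h$. Integrating the cone $(h-2L|x|)_+$ gives

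$$
m_{1-a}\le(1-p(a))(P_B^a-M_d),\qquad M_d=\frac{\omega_d\,h^{d+1}}{(d+1)(2L)^d},
$$

where $\omega_d$ is the volume of the unit ball. In particular, $M_1=h^2/(2L)$. By the arithmetic–geometric mean inequality, (2) is at least

$$
2K^2D^2\rho^{\frac N2\left(P_B^a-(1-p(a))M_d\right)} .
$$

For $K\ge1/2$ we have $\rho\ge C$, so this gives (1) with half the exponent. Some normalization of $K$ is implicit in (1), since otherwise $C$ can exceed one. Moreover, (2) grows with $|m_1-m_0|$ when $m_0+m_1$ is fixed.

### 4.2 Effect of Imbalance on the Actual Error Rate

We now compare the error rates themselves, in a model where all observations can inform the decision at $z$.

*Sketch of proof:* We expand the error rate in powers of the posterior variance of $\tau(z)$. Each power splits into terms of two kinds. The expectations of the first kind are convex in $t$. Those of the second kind are log-concave in $t$ and carry a minus sign. Exchanging the two actions shows that all of them are even in $t$, which gives monotonicity.

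**Assumption 2. (Gaussian model).** The functions $\mu_0,\mu_1$ are independent Gaussian processes with the same mean and the same measurable kernel $k$. Gram matrices of $k$ at distinct points are invertible. Outcomes have independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$.

*Comment.* A prior that depends on $x$ only through a summary, such as a stratum or a risk score, is covered by using the summary as the covariate.

**Definition: (Balanced pilot).** In addition to the $N$ units, the learner may have noisy measurements of both $\mu_0(x)$ and $\mu_1(x)$ at finitely many fixed points $x$. Their noise is independent and Gaussian, with a positive variance that may depend on $x$ but not on the action. The pilot may be empty. Matched pairs from an earlier trial are one example.

Let $V_a$ be the posterior variance of $\mu_a(z)$ given all data, and put

$$
W_a=\frac{k(z,z)}{V_a}\ge1,\qquad v=\frac12\left(\frac1{W_0}+\frac1{W_1}\right),\qquad g(v)=\frac1\pi\arcsin\sqrt v .
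$$

We write $\mathbb E_t$ for expectation over covariates and actions under $e_t$.

**Lemma 1.** Under Assumption 2, $\gamma_N(z;t)=\mathbb E_t\,g(v)$.

**Assumption 3. (Attractive kernel).** The inverse of every Gram matrix of $k$ at distinct points has nonpositive off-diagonal entries. Equivalently, all partial correlations are nonnegative.

For the next two lemmas, suppose that $P$ has finite support. Let $S$ be a finite set containing this support, the pilot points and $z$. Then $W_a=W(n_a)$, where $n_a\in\mathbb N^S$ counts the units of group $a$ at each point.

For a finite set $\Omega$, let $\mathcal C(\Omega)$ be the class of completely monotone functions on $\mathbb N^\Omega$. These are the functions

$$
f(n)=\int_{[0,1]^\Omega}\prod_{i\in\Omega}q_i^{n(i)}\,\xi(dq),\qquad \xi\text{ a finite positive measure}.
$$

**Lemma 2.** Under Assumptions 2 and 3, $e^{-rW}\in\mathcal C(S)$ for all $r\ge0$. Hence $\varphi(W)\in\mathcal C(S)$ whenever $\varphi$ is the Laplace transform of a positive measure on $[0,\infty)$ and $\varphi(1)<\infty$.

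**Lemma 3.**

(a) If $\Psi\in\mathcal C(S\times\{0,1\})$ and $\Psi(n_0,n_1)=\Psi(n_1,n_0)$, then $\mathbb E_t\Psi$ is nondecreasing on $[0,1]$.

(b) If $f\ge0$ and $c-f\in\mathcal C(S)$ for some constant $c$, then $\mathbb E_t[f(n_0)f(n_1)]$ is nonincreasing on $[0,1]$.

**Lemma 4.** For $0<\theta<2$, let $F_\theta(w_0,w_1)=(1/w_0+1/w_1)^\theta$ on $[1,\infty)^2$. Put

$$
\varphi_r(w)=\int_w^\infty e^{-ru}u^{-\theta}\,du,\qquad \psi_r(w)=\varphi_r(1)-\varphi_r(w),\qquad c_\theta=\frac{\theta\,|\theta-1|}{\Gamma(2-\theta)} .
$$

If $1<\theta<2$, then

$$
F_\theta=w_0^{-\theta}+w_1^{-\theta}+c_\theta\int_0^\infty r^{1-\theta}\varphi_r(w_0)\varphi_r(w_1)\,dr. \tag{3}
$$

If $0<\theta<1$, then

$$
F_\theta=\sum_{a=0}^1(1+1/w_a)^\theta-2^\theta-c_\theta\int_0^\infty r^{1-\theta}\psi_r(w_0)\psi_r(w_1)\,dr. \tag{4}
$$

We can now state the main theorem. Let $R(x)$ be the reduction in the variance of $\mu_a(z)$ that a single observation at $x$ produces after the pilot.

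**Theorem 2.** Let Assumptions 2 and 3 hold. For every $N$, $P$, $e$, $z$, $\sigma$ and balanced pilot,

$$
t\mapsto\gamma_N(z;t)\quad\text{is nondecreasing on }[0,1].
$$

The same holds for $t\mapsto\mathbb E_t v^\theta$, for every $\theta>0$. The error rate is strictly increasing if $N\ge2$ and $P_1(R\in E)\ne P_0(R\in E)$ for some Borel set $E\subset(0,\infty)$.

**Corollary of Theorem 2.** For every test distribution, the global Type S error rate, the Bayes regret and the Bayes mean squared ITE error are nondecreasing in $t$. Among all propensity scores, $e\equiv1/2$ minimizes all three.

*Comment.* The global statement needs no separate condition, because there is no target unit at which the error decreases. The condition for strictness says that the two groups differ in how informative their members are about $z$.

### 4.3 Necessity of the Condition on the Prior

**Theorem 3.** Let Assumption 2 hold, with $k$ continuous on a connected metric space $\mathcal X$. Fix any $N\ge2$ and $\sigma>0$. The following are equivalent.

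1. The kernel $k$ is attractive.
2. The function $\gamma_N(z;\cdot)$ is nondecreasing for all $P$, $e$, $z$ and balanced pilots.
3. The inequality $\gamma_N(z;1)\ge\gamma_N(z;0)$ holds for all $P$, $e$, $z$ and balanced pilots.

Suppose in addition that $\mathcal X$ stays connected when any finite set is removed, or that $\mathcal X=\mathbb R$ and $k(x,x')\to0$ as $x'\to\infty$ for each $x$. Then the equivalence still holds when statements 2 and 3 are restricted to $p(1)=1/2$.

*Comment.* A kernel that is not attractive admits observations that are useless on their own but useful together with another observation from the same group. Imbalance makes such pairs more likely.

### 4.4 General Kernels in Large Samples

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $P_{a,t}$ denote $P_a$ under $e_t$. Define $\bar V_a$ and $\bar\gamma_N$ by

$$
\frac1{\bar V_a(z;N)}=\min_{f\in\mathcal H,\ f(z)=1}\left\{\|f\|_{\mathcal H}^2+\frac N{\sigma^2}\int f^2\,dP_{a,t}\right\},\qquad
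\bar\gamma_N(z;t)=g\!\left(\frac{\bar V_0+\bar V_1}{2k(z,z)}\right).
$$

**Theorem 4.** Let Assumption 2 hold, with $k$ continuous on a compact metric space and no pilot. Then $\gamma_N\ge\bar\gamma_N$, and $\bar\gamma_N$ is nondecreasing in $t$. If $z\in\operatorname{supp}P$ and $t<1$, then $\gamma_N/\bar\gamma_N\to1$ as $N\to\infty$. Consequently, for such $z$ and $0\le s<t\le1$,

$$
\gamma_N(z;s)\le(1+o(1))\,\gamma_N(z;t).
$$

*Comment.* Any $f\in\mathcal H$ with $f(z)=1$ and $|f|\le\mathbb I_B$ gives

$$
\gamma_N(z;1)\ge\frac1\pi\Bigl[2k(z,z)\bigl(\|f\|_{\mathcal H}^2+N\min(m_0,m_1)/\sigma^2\bigr)\Bigr]^{-1/2}.
$$

In the Gaussian model, the exponential decay in (1) thus becomes polynomial decay in the size of the smaller group.

## 5. Examples

Appendix E verifies which of the following kernels are attractive.

**Independent strata.** A diagonal kernel gives the Gaussian form of the local model. Suppose the target's stratum has positive probability and propensity $(1+\beta)/2$ with $\beta\ne0$. Then the error is strictly increasing in $t$ for all $N\ge2$. For finitely many strata and $t<1$, Theorem 4 gives

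$$
\gamma_N(z;t)/\gamma_N(z;0)\to(1-t^2\beta^2)^{-1/2}.
$$

This example also explains the fair-coin baseline. Starting from any other constant propensity, a move toward $1/2$ in the target's stratum creates covariate imbalance and yet lowers the error there.

**Graphs and hierarchies.** Take any finite weighted graph on covariate profiles, in any dimension. The prior whose precision is the graph Laplacian plus a positive diagonal matrix is attractive. So is a Gaussian random-effects prior over nested strata.

**Matérn kernels.** On $\mathbb R$, the Matérn kernel is attractive exactly when $\nu\le1/2$. By Theorem 3, $\nu=1/2$ is therefore the exact threshold for monotonicity. The squared exponential kernel is not attractive, so imbalance can help it in finite samples. By Theorem 4 the relative gain vanishes as $N$ grows.

## 6. Discussion and Conclusions

Whether imbalance must harm decisions depends on the prior. For attractive Gaussian priors it never helps any target unit at any sample size. For all other continuous kernels on connected spaces there are exceptions at every sample size $N\ge2$.

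The exact comparison has limits. It assumes a correctly specified Gaussian model in which the two outcome functions have independent, identical priors. The converse allows a balanced pilot, and we have not characterized the kernels for which monotonicity holds when the pilot must be empty. Correlated outcome functions and binary outcomes are natural next cases.

## References

- Abdolazimi, D. and Oveis Gharan, S. Complete log concavity of coverage-like functions. arXiv:2303.03741, 2023.
- Anari, N., Liu, K., Oveis Gharan, S., and Vinzant, C. Log-concave polynomials III: Mason's ultra-log-concavity conjecture for independent sets of matroids. arXiv:1811.01600, 2018.
- Brändén, P. and Huh, J. Lorentzian polynomials. *Annals of Mathematics*, 192, 2020.
- Das, A. and Kempe, D. Algorithms for subset selection in linear regression. *STOC*, 2008.
- Gelman, A. and Tuerlinckx, F. Type S error rates for classical and Bayesian single and multiple comparison procedures. *Computational Statistics*, 15, 2000.
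- Kallus, N. Optimal a priori balance in the design of controlled experiments. *JRSS B*, 80, 2018.
- Karlin, S. and Rinott, Y. M-matrices as covariance matrices of multinormal distributions. *Linear Algebra and its Applications*, 52/53, 1983.
- Kasy, M. Why experimenters might not always want to randomize, and what they could do instead. *Political Analysis*, 24, 2016.
- Kelner, J., Koehler, F., Meka, R., and Moitra, A. Learning some popular Gaussian graphical models without condition number bounds. arXiv:1905.01282, 2019.
- Kim, S.-J. Structure-adaptive estimation of heterogeneous treatment effects with kernel methods. arXiv:2602.18958, 2026.
- Kpotufe, S. and Martinet, G. Marginal singularity, and the benefits of labels in covariate-shift. arXiv:1803.01833, 2018.
- Le Gratiet, L. and Garnier, J. Regularity dependence of the rate of convergence of the learning curve for Gaussian process regression. arXiv:1210.2879, 2012.
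- Ma, Y., Garnett, R., and Schneider, J. Submodularity in batch active learning and survey problems on Gaussian random fields. arXiv:1209.3694, 2012.
- Mahalanabis, S. and Štefankovič, D. Subset selection for Gaussian Markov random fields. arXiv:1209.5991, 2012.
- Malioutov, D., Johnson, J., and Willsky, A. Walk-sums and belief propagation in Gaussian graphical models. *JMLR*, 7, 2006.
- Marcus, M. and Rosen, J. *Markov Processes, Gaussian Processes, and Local Times*. Cambridge University Press, 2006.
- Opper, M. and Vivarelli, F. General bounds on Bayes errors for regression with Gaussian processes. *NIPS 11*, 1999.
- Shalit, U., Johansson, F., and Sontag, D. Estimating individual treatment effect: generalization bounds and algorithms. *ICML*, 2017.
- *Signed precision graphs and diminishing returns of Gaussian measurements*. arXiv:2612.10331, 2026.
- Sollich, P. and Halees, A. Learning curves for Gaussian process regression: approximations and bounds. *Neural Computation*, 14, 2002.
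- Sundin, I., Schulam, P., Siivola, E., Vehtari, A., Saria, S., and Kaski, S. Active learning for decision-making from imbalanced observational data. *ICML*, 2019. arXiv:1904.05268.
- Zhang, Y., Bellot, A., and van der Schaar, M. Learning overlapping representations for the estimation of individualized treatment effects. arXiv:2001.04754, 2020.

## Appendix A. The Local Lower Bound

*Proof of Theorem 1.* We use Doeblin's mixture decomposition. Each prior is a mixture that gives weight $2KD$ to the uniform law on $[-K,K]$. Condition on both means coming from this component, an event of probability $4K^2D^2$. The likelihood is then a mixture that gives weight $\rho$ to the uniform law on $[-K,K]$, whatever the mean.

Call a group *blind* if all its observations in $B$ come from this uniform component. If group $a$ has $N_a$ units in $B$, it is blind with probability $\rho^{N_a}$, independently of the means.

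If both groups are blind, every rule errs with probability $1/2$. If exactly one is blind, even a rule that knows the other mean errs with probability at least $\int_0^1\min(u,1-u)\,du=1/4$. The conditional error is therefore at least a quarter of the number of blind groups. This gives

$$
\gamma_N\ge K^2D^2\,\mathbb E[\rho^{N_0}+\rho^{N_1}].
$$

Since $N_a\sim\mathrm{Bin}(N,m_a)$, this is the first inequality in (2). The second follows from Jensen's inequality.

For sharpness, take uniform priors. Let $y$ be uniform on $[-K,K]$ with probability $\rho$, and otherwise uniform on $[3K+\mu_a,\,3K+\mu_a+\varepsilon]$. The learner sees which groups are blind and knows the mean of any other group to within $\varepsilon$. As $\varepsilon\to0$, the errors with two, one and no blind groups tend to $1/2$, $1/4$ and $0$. ∎

## Appendix B. Effect of Imbalance on the Actual Error Rate

*Proof of Lemma 1.* Condition on the covariates and actions. The posterior of $\tau(z)$ is Gaussian with some mean $\hat\tau$ and variance $V_0+V_1$, so the sign of $\hat\tau$ is an optimal rule.

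If $v=1$, then $\hat\tau=0$ and the error is $1/2=g(1)$. Otherwise $(\tau(z),\hat\tau)$ is a centered Gaussian pair with correlation $\sqrt{1-v}$. By Sheppard's formula, the signs differ with probability $\pi^{-1}\arccos\sqrt{1-v}=g(v)$. ∎

The class $\mathcal C(\Omega)$ is closed under products. By the Hausdorff moment theorem, it consists of the functions whose alternating finite differences of all orders are nonnegative. It is therefore also closed under nonnegative sums and integrals that are finite at $n=0$. In particular, it is closed under $f\mapsto e^f$.

*Proof of Lemma 2.* Let $Q$ be the precision matrix of $\mu_a|_S$ after the pilot. It is the inverse Gram matrix plus a nonnegative diagonal matrix. So it is positive definite, with nonpositive off-diagonal entries.

On $S\setminus\{z\}$, write the matrix $Q+\operatorname{diag}(n)/\sigma^2$ as $\Lambda_n-T$. Here $\Lambda_n$ is diagonal with entries $Q_{xx}+n(x)/\sigma^2$, and $T$ is entrywise nonnegative and independent of $n$. Put $u_x=-Q_{xz}\ge0$. The Schur complement formula gives

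$$
\frac{W(n)}{k(z,z)}=Q_{zz}+\frac{n(z)}{\sigma^2}-H(n),\qquad
H(n)=u^\top(\Lambda_n-T)^{-1}u=\sum_{j\ge0}u^\top(\Lambda_n^{-1}T)^j\Lambda_n^{-1}u .
$$

To see that the series converges, note that the largest eigenvalue of $\Lambda_n^{-1/2}T\Lambda_n^{-1/2}$ is below one by positive definiteness. By Perron–Frobenius, this eigenvalue is the spectral radius.

Each term of the series is a nonnegative combination of products of the functions

$$
\frac1{Q_{xx}+n(x)/\sigma^2}=\int_0^\infty e^{-sQ_{xx}}\bigl(e^{-s/\sigma^2}\bigr)^{n(x)}\,ds,
$$

which belong to $\mathcal C(S)$. Hence $H\in\mathcal C(S)$. With $r'=r\,k(z,z)$,

$$
e^{-rW(n)}=e^{-r'Q_{zz}}\,\bigl(e^{-r'/\sigma^2}\bigr)^{n(z)}\,e^{r'H(n)}\in\mathcal C(S).
$$

Integrating over $r$ and using $W\ge1$ proves the second statement. ∎

We need the following published criterion (Anari et al., 2018; Brändén & Huh, 2020; see Lemma 2.5 and Theorem 2.6 in Abdolazimi & Oveis Gharan, 2023).

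**Lemma S1. (Cited).** Let $\Phi$ be a homogeneous polynomial of degree $N\ge2$ in which every monomial of degree $N$ has a positive coefficient. Suppose that the Hessian of every partial derivative of order $N-2$ has at most one positive eigenvalue. Then $\log\Phi$ is concave on the positive orthant.

*Proof of Lemma 3.* Let $\Omega=S\times\{0,1\}$, and write $\mathbf 1_i$ for a unit vector. For $t\in[-1,1]$, one unit has law

$$
\lambda_t(x,1)=P(x)\frac{1+tb(x)}2,\qquad \lambda_t(x,0)=P(x)\frac{1-tb(x)}2 .
$$

For any $\Psi$ on $\mathbb N^\Omega$, we have $\mathbb E_t\Psi=\Phi(\lambda_t)$, where

$$
\Phi(\lambda)=\sum_{i_1,\dots,i_N\in\Omega}\Psi(\mathbf 1_{i_1}+\dots+\mathbf 1_{i_N})\,\lambda_{i_1}\cdots\lambda_{i_N}.
$$

Replacing $t$ by $-t$ exchanges the groups. So $\mathbb E_t\Psi$ is even in $t$ whenever $\Psi$ is symmetric.

(a) Here $\mathbb E_t\Psi=\int\langle\lambda_t,q\rangle^N\xi(dq)$. The inner product is nonnegative and affine in $t$, so the integral is convex in $t$. An even convex function is nondecreasing on $[0,1]$.

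(b) For $N\le1$ the expectation is affine and even, hence constant. Let $N\ge2$. By passing to $f+\varepsilon$ and letting $\varepsilon\to0$, we may assume $f>0$. Put $\Psi(n_0,n_1)=f(n_0)f(n_1)$.

Fix $m\in\mathbb N^S$, and abbreviate $f_\circ=f(m)$, $f_x=f(m+\mathbf 1_x)$ and $f_{xy}=f(m+\mathbf 1_x+\mathbf 1_y)$. Let $\xi$ represent $c-f$, and write $q^m=\prod_x q_x^{m(x)}$. Then

$$
f_{xy}-f_x-f_y+f_\circ=-\int q^m(1-q_x)(1-q_y)\,\xi(dq),
$$

and therefore

$$
f_{xy}-\frac{f_xf_y}{f_\circ}=-\int q^m(1-q_x)(1-q_y)\,\xi(dq)-\frac{(f_x-f_\circ)(f_y-f_\circ)}{f_\circ}. \tag{5}
$$

As a matrix indexed by $x,y\in S$, the right side is negative semidefinite.

Now fix $n=(n_0,n_1)$ and consider the matrix

$$
\Psi(n+\mathbf 1_i+\mathbf 1_j)-\frac{\Psi(n+\mathbf 1_i)\,\Psi(n+\mathbf 1_j)}{\Psi(n)},\qquad i,j\in\Omega .
$$

Its entries vanish when $i$ and $j$ belong to different groups. Its block for group $a$ is $f(n_{1-a})$ times the matrix (5) with $m=n_a$. So the whole matrix is negative semidefinite.

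It follows that $[\Psi(n+\mathbf 1_i+\mathbf 1_j)]_{ij}$ is bounded above by a matrix of rank one, and so has at most one positive eigenvalue. When the entries of $n$ sum to $N-2$, this matrix times $N!$ is the Hessian of $\partial^n\Phi$.

By Lemma S1, $\Phi$ is log-concave on the positive orthant. By continuity it is log-concave on the closed simplex, where it is positive. Thus $\log\mathbb E_t\Psi$ is even and concave in $t$, hence nonincreasing on $[0,1]$. ∎

*Proof of Lemma 4.* Direct differentiation and the gamma integral give

$$
\frac{\partial^2F_\theta}{\partial w_0\,\partial w_1}
=\frac{\theta(\theta-1)}{(w_0+w_1)^{2-\theta}(w_0w_1)^{\theta}}
=\frac{\theta(\theta-1)}{\Gamma(2-\theta)}\int_0^\infty r^{1-\theta}\,\frac{e^{-rw_0}}{w_0^\theta}\,\frac{e^{-rw_1}}{w_1^\theta}\,dr .
$$

Integration over $[w_0,\infty)\times[w_1,\infty)$ yields (3). Integration over $[1,w_0]\times[1,w_1]$ yields (4). The integrand has constant sign, so Tonelli's theorem applies in both cases. ∎

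*Proof of Theorem 2.*

**Step 1: powers of $v$.** Let $P$ have finite support. We have $v^\theta=2^{-\theta}(1/W_0+1/W_1)^\theta$. The functions $w^{-\theta}$, $\varphi_r(w)$ and $(1+1/w)^\theta$ are Laplace transforms of positive measures. For the last two this follows from

$$
\varphi_r(w)=\int_0^\infty\frac{s^{\theta-1}e^{-(r+s)w}}{\Gamma(\theta)(r+s)}\,ds,\qquad
(1+1/w)^\theta=\exp\left(\theta\int_0^\infty e^{-sw}\,\frac{1-e^{-s}}s\,ds\right).
$$

By Lemma 2, their compositions with $W$ lie in $\mathcal C(S)$.

It follows that $v^\theta\in\mathcal C(S\times\{0,1\})$ for $\theta=1$, and by (3) also for $1<\theta<2$. Multiplying by integer powers of $v$ extends this to all $\theta\ge1$. For these $\theta$, Lemma 3(a) shows that $\mathbb E_tv^\theta$ is nondecreasing.

For $\theta<1$ we use (4). Lemma 3(a) applies to the first sum. Lemma 3(b) applies to $f=\psi_r(W)$, which is nonnegative because $W\ge1$. The integral enters with a minus sign, so $\mathbb E_tv^\theta$ is again nondecreasing.

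**Step 2: the error rate.** On $[0,1]$,

$$
g(v)=\frac1\pi\sum_{j\ge0}\binom{2j}j\frac{v^{j+1/2}}{4^j(2j+1)}. \tag{6}
$$

All coefficients are positive. By Lemma 1 and Step 1, $\gamma_N(z;t)$ is nondecreasing.

**Step 3: a lower bound on the increase.** Let $N\ge2$. Let $\xi_r$ represent $e^{-rW}$; its total mass is $e^{-rW(0)}\le1$. Put

$$
\alpha(q)=\tfrac12\int(1+q_x)\,P(dx)\ge\tfrac12,\qquad \beta(q)=\tfrac12\int b(x)(1-q_x)\,P(dx).
$$

Then

$$
\mathbb E_t\bigl[e^{-rW_0}+e^{-rW_1}\bigr]=\int\bigl[(\alpha+t\beta)^N+(\alpha-t\beta)^N\bigr]\,d\xi_r .
$$

By the binomial theorem and Cauchy–Schwarz, the increase from $t=0$ to $t=1$ is at least

$$
N(N-1)\int\alpha^{N-2}\beta^2\,d\xi_r\ \ge\ 2^{1-N}\Delta(r)^2,
$$

where

$$
\Delta(r)=2\int\beta\,d\xi_r=\int b(x)\bigl(e^{-rW(0)}-e^{-rW(\mathbf 1_x)}\bigr)P(dx).
$$

By (3), the term $j=1$ of (6) contains a positive multiple of

$$
W_0^{-3/2}+W_1^{-3/2}=\frac1{\Gamma(3/2)}\int_0^\infty r^{1/2}\bigl(e^{-rW_0}+e^{-rW_1}\bigr)\,dr .
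$$

All remaining contributions to $\gamma_N$ are nondecreasing in $t$. Hence, for an absolute constant $c>0$,

$$
\gamma_N(z;1)-\gamma_N(z;0)\ \ge\ c\,2^{-N}\int_0^\infty r^{1/2}\Delta(r)^2\,dr. \tag{7}
$$

**Step 4: arbitrary $P$.** Averaging over the actions gives $\gamma_N(z;t)=\int G_t\,dP^{\otimes N}$, where $G_t$ is bounded, measurable and does not depend on $P$. The numbers $W(0)$ and $W(\mathbf 1_x)$ do not depend on $S$, so $\Delta$ is defined for any $P$.

Apply Steps 1–3 to the empirical measure $\hat P_M$ of $M$ independent draws from $P$. The fraction of $N$-tuples with a repeated index is $O(1/M)$, so

$$
\mathbb E\int G_t\,d\hat P_M^{\otimes N}\to\gamma_N(z;t).
$$

Monotonicity passes to the limit, and the same argument applies to $\mathbb E_tv^\theta$. Inequality (7) also passes to the limit, by Jensen's inequality, because $\Delta(r)$ is linear in $P$.

**Step 5: strictness.** The value $W(\mathbf 1_x)$ is a strictly increasing function of $R(x)$, and it equals $W(0)$ when $R(x)=0$. Suppose that $\Delta\equiv0$. By uniqueness of Laplace transforms, the image of $P_1-P_0$ under $x\mapsto W(\mathbf 1_x)$ is then a multiple of the point mass at $W(0)$. This contradicts the hypothesis on $R$.

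Since $\Delta$ is continuous, the right side of (7) is therefore positive. So $\gamma_N(z;t)$ is a nonconstant polynomial in $t$ that is nondecreasing on $[0,1]$. It must be strictly increasing there. ∎

*Proof of the Corollary.* Given the covariates and actions, the mean squared ITE error is $2k(z,z)v$. The regret is

$$
\mathbb E[\tau(z)_+]-\mathbb E[\hat\tau_+]=\sqrt{k(z,z)/\pi}\,\bigl(1-\sqrt{1-v}\bigr).
$$

Both are power series in $v$ with nonnegative coefficients. Apply Theorem 2 and integrate over $z$. ∎

## Appendix C. Necessity of the Condition on the Prior

*Proof of Theorem 3.* Statement 1 implies statement 2 by Theorem 2, and statement 2 implies statement 3. Suppose that $k$ is not attractive. We show that statement 3 fails.

**Finding a suppressor.** Some partial correlation is negative. That is, there are distinct points $z,z'$ and a finite set $E$ containing neither, such that $\operatorname{Cov}(\mu_a(z),\mu_a(z')\mid\mu_a|_E)<0$. Take a pilot on $E$ with small enough noise. The kernel $\kappa$ after the pilot then satisfies $\kappa(z,z')<0$. It is continuous and positive on the diagonal.

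The open set $U=\{x:\kappa(z,x)>0\}$ contains $z$ but not $z'$. By connectedness it has a boundary point $x$. For $y\in U$ close enough to $x$,

$$
\kappa(z,x)=0,\qquad\kappa(z,y)>0,\qquad\kappa(x,y)>0. \tag{8}
$$

Observations at $x$ alone leave the variance at $z$ unchanged. One observation at $y$ together with $j$ observations at $x$, all in the same group, leave the variance

$$
V^{(j)}=\kappa(z,z)-\frac{\kappa(z,y)^2}{\sigma^2+\kappa(y,y)-\dfrac{j\,\kappa(x,y)^2}{\sigma^2+j\,\kappa(x,x)}} .
$$

This is strictly decreasing in $j$. Hence so is

$$
u(j)=g\!\left(\frac{V^{(j)}+\kappa(z,z)}{2k(z,z)}\right).
$$

Let $u_*=g(\kappa(z,z)/k(z,z))$ be the error when no unit falls at $y$.

**The counterexample.** Give $y$ mass $\varepsilon$, give $x$ mass $1-\varepsilon$, and let $e\equiv1$. Conditioning on the number of units at $y$ gives, for $t\in\{0,1\}$,

$$
\gamma_N(z;t)=u_*+N\varepsilon\bigl(\mathbb E\,u(J_t)-u_*\bigr)+O(\varepsilon^2), \tag{9}
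$$

where $J_1=N-1$ and $J_0\sim\mathrm{Bin}(N-1,1/2)$. Since $N\ge2$, we have $\mathbb E\,u(J_1)<\mathbb E\,u(J_0)$. Thus $\gamma_N(z;1)<\gamma_N(z;0)$ for small $\varepsilon$.

**Equal group sizes.** Suppose for the moment that some further point $x^\circ$ is uncorrelated under $\kappa$ with $x$, $y$ and $z$. Give $x,y,x^\circ$ the masses $\tfrac12-\varepsilon,\ \varepsilon,\ \tfrac12$. Set $e(x)=e(y)=1$ and $e(x^\circ)=0$, so that $p(1)=1/2$. Then (9) holds with $J_1\sim\mathrm{Bin}(N-1,1/2)$ and $J_0\sim\mathrm{Bin}(N-1,1/4)$. Again $\gamma_N(z;1)<\gamma_N(z;0)$ for small $\varepsilon$.

Both error rates are continuous in the finitely many covariances involved. It therefore suffices to realize this situation in a limit.

If $\mathcal X=\mathbb R$ and the kernel decays, let $x^\circ\to\infty$. The covariances of $x^\circ$ with $x,y,z$ under $\kappa$ tend to zero. Since $\sigma>0$, the effect of observations at $x^\circ$ tends to zero as well.

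Suppose instead that removing a finite set leaves $\mathcal X$ connected. We may assume $E\neq\emptyset$. Indeed, if $E$ is empty then $k(z,z')<0$, and connectedness gives a point $x^\circ$ with $k(z,x^\circ)=0$. Conditioning on this point leaves the covariance of $z$ and $z'$ unchanged, so we can take $E=\{x^\circ\}$.

Now let $\kappa$ be the kernel conditioned on the exact values on $E$. It is positive on the diagonal of the connected space $\mathcal X\setminus E$, so the argument for (8) applies there. Any $x^\circ\in E$ has $\kappa(x^\circ,\cdot)=0$. Finally, $\kappa$ is the pointwise limit of the kernels after pilots on $E$ whose noise tends to zero. ∎

## Appendix D. General Kernels in Large Samples

*Proof of Theorem 4.* Write $\phi_x=k(x,\cdot)$, and define the operator $\Sigma_a=\sigma^{-2}\int\phi_x\phi_x^\top\,P_{a,t}(dx)$ on $\mathcal H$. For a positive invertible operator $M$,

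$$
\langle\phi_z,M^{-1}\phi_z\rangle^{-1}=\min\{\langle f,Mf\rangle:f(z)=1\}.
$$

Thus $\bar V_a(z;N)=\langle\phi_z,(I+N\Sigma_a)^{-1}\phi_z\rangle$. The variance $V_a$ is the same expression with $N\Sigma_a$ replaced by $\sum_i\zeta_i\zeta_i^\top$, where $\zeta_i=\mathbb I(A_i=a)\phi_{X_i}/\sigma$.

**Lower bound.** Exchanging the expectation and the minimum gives $\mathbb E_tW_a\le k(z,z)/\bar V_a$. The function $1/w_0+1/w_1$ is log-convex, so all its positive powers are convex. By (6), $g(v)$ is convex and decreasing in $(W_0,W_1)$. Jensen's inequality now gives $\gamma_N\ge\bar\gamma_N$.

Operator inversion is convex, so $\bar V_0+\bar V_1$ is convex and even in $t$. Hence $\bar\gamma_N$ is nondecreasing on $[0,1]$.

**Upper bound.** Fix $a$ and $t<1$. Then $P_{a,t}$ has the same support as $P$. Functions in $\ker\Sigma_a$ are continuous and so vanish on this support. It follows that $\bar V_a(x;n)\downarrow0$ there as $n\to\infty$. By Dini's theorem,

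$$
\ell(n):=\sigma^{-2}\sup_{x\in\operatorname{supp}P}\bar V_a(x;n)\downarrow0 .
$$

Define $r_0=0$, $s_i=1/(1+\ell(r_i))$, $r_{i+1}=r_i+s_i$ and $M_i=(I+r_i\Sigma_a)^{-1}$. Since $s_i\ge s_0>0$, we have $r_i\to\infty$. Therefore $s_i\to1$ and $r_N/N\to1$.

Let $\hat M_i=(I+\sum_{j\le i}\zeta_j\zeta_j^\top)^{-1}$. We show by induction that $\mathbb E\hat M_i\preceq M_i$; the case $i=0$ is an equality. Write $\zeta=\zeta_{i+1}$. For any vector $G$, the rank-one update formula and completion of the square give

$$
\hat M_{i+1}\preceq(I-G\zeta^\top)\hat M_i(I-\zeta G^\top)+GG^\top .
$$

Take $G=s_iM_i\zeta$. Since $\hat M_i$ is independent of $\zeta$, and $s_i(1+\zeta^\top M_i\zeta)\le1$, the induction hypothesis yields

$$
\mathbb E\hat M_{i+1}\preceq M_i-s_iM_i\Sigma_aM_i\preceq M_{i+1}.
$$

The last step is the inequality $1-u\le1/(1+u)$, applied to commuting operators.

Because $r_N\le N$, we have $M_N\preceq(N/r_N)(I+N\Sigma_a)^{-1}$. Put $\bar v=(\bar V_0+\bar V_1)/(2k(z,z))$. Then $\mathbb E_tv\le(1+o(1))\bar v$, and $\bar v\to0$ for $z\in\operatorname{supp}P$. Finally, $\sqrt v\le\pi g(v)\le\sqrt v+v$, so

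$$
\pi\gamma_N\le\sqrt{\mathbb E_tv}+\mathbb E_tv\le(1+o(1))\sqrt{\bar v}\le(1+o(1))\,\pi\bar\gamma_N .\qquad∎
$$

## Appendix E. Details of the Examples

The following is the classical Beurling–Deny criterion.

**Lemma S2.** If $|f|\in\mathcal H$ and $\||f|\|_{\mathcal H}\le\|f\|_{\mathcal H}$ for all $f\in\mathcal H$, then $k$ is attractive.

*Proof.* Let $J$ be the inverse Gram matrix on a finite set $S$. Then $u^\top Ju=\min\{\|f\|_{\mathcal H}^2:f|_S=u\}$, so $|u|^\top J|u|\le u^\top Ju$. Taking $u=\mathbf 1_x-\mathbf 1_y$ gives $J_{xy}\le0$. ∎

For diagonal and graph priors, $\|f\|_{\mathcal H}^2$ is a nonnegative combination of terms $f(x)^2$ and $(f(x)-f(y))^2$, so Lemma S2 applies. A nested random-effects prior has this form on the tree of all strata. Attractiveness is inherited by its restriction to the leaves.

For the Matérn kernel on $\mathbb R$, after rescaling, $\|f\|_{\mathcal H}^2$ is proportional to $\int|\hat f(\omega)|^2(1+\omega^2)^\alpha\,d\omega$, where $\alpha=\nu+1/2$. For $\alpha=1$ this is a multiple of $\int(f^2+f'^2)$. For $\alpha<1$,

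$$
(1+\omega^2)^\alpha=1+\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty(1-e^{-r\omega^2})\,e^{-r}r^{-1-\alpha}\,dr .
$$

The squared norm is then a positive mixture of $\int f^2$ and integrals of $(f(x)-f(y))^2$ against heat kernels. In both cases Lemma S2 applies.

Conversely, consider a Matérn kernel with $\nu>1/2$ or the squared exponential kernel. Its correlation $c(u)$ at distance $u$ is positive and satisfies $1-c(u)=o(u)$ as $u\to0$. If the kernel were attractive, the covariance at $0$ and $2u$ given the value at $u$ would be nonnegative. That is, $c(2u)\ge c(u)^2$. Iterating gives $c(1)\ge c(2^{-j})^{2^j}\to1$, which contradicts $c(1)<1$.
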